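# Tracking the proximal algorithm and its limit at optimal worst-case cost, with an application to the lasso

Claude

*Autonomous unpublished manuscript*

## Abstract

A modification of the proximal algorithm may change the solution that it selects. We show that the algorithm can be accelerated while its whole trajectory is nearly preserved. Consider a solvable convex composite problem in a Hilbert space, a constant step size at most $1/L$, and a starting point at distance $R$ from the solution set. Take $m\ge1$ plain steps, and then use the inertial coefficients $k/(k+\alpha)$ with $\alpha>3$. We prove that, for every $k$, the $k$th inertial iterate lies within $(3/m+4/(\alpha-3))R$ of the plain iterate of index $\lfloor m+k+k(k-1)/(2\alpha+2)\rfloor$.

It follows that $N$ plain steps can be reproduced to accuracy $\varepsilon R$ in $O(\sqrt{N/\varepsilon})$ steps. Under quadratic growth with a known condition number $\kappa$, the limit can be reproduced in $O(\sqrt{\kappa/\varepsilon})$ steps. For $\varepsilon\le10^{-3}$ and $N,\kappa\ge100/\varepsilon$, both orders are optimal in the worst case over smooth convex problems of large dimension, even among randomized first-order methods.

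We also prove that the inertial algorithm converges strongly from every starting point whenever the plain one does, and conversely if $\alpha>7$. The upper bounds are applied to the lasso and the $Q$-lasso.

**Keywords:** lasso; $Q$-lasso; proximal method; FISTA; strong convergence; oracle complexity

## 1 Introduction

In its regularized form, the lasso of Tibshirani [1] asks for a solution of

$$\min_x \frac12\|Ax-b\|_2^2+\gamma\|x\|_1, \tag{1.1}$$

where $A$ is a matrix, $b$ is a vector of measurements, and $\gamma>0$. Replacing $b$ by a closed convex set $Q$ of admissible measurements gives the $Q$-lasso of Alghamdi *et al.* [2]:

$$\min_x \frac12\|(I-P_Q)Ax\|_2^2+\gamma\|x\|_1. \tag{1.2}$$

Both are instances of the problem

$$\min_{x\in H}F(x):=f(x)+g(x), \tag{1.3}$$

where $H$ is a real Hilbert space, $f$ is convex with an $L$-Lipschitz gradient, and $g$ is proper, lower semicontinuous, and convex. We assume throughout that the solution set $S$ is nonempty. The basic method for (1.3) is the proximal algorithm [3–5],

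$$x_{n+1}=Tx_n,\qquad T=\operatorname{prox}_{\lambda g}\circ(I-\lambda\nabla f). \tag{1.4}$$

We always take $0<\lambda\le1/L$ and write $R=d(x_0,S)$. The sequence $\{x_n\}$ converges weakly to a point $x_\infty\in S$.

Tian and Gong [6] added a viscosity term to (1.4). For a constant step size their algorithm reads

$$x_{n+1}=\tau_n\varphi(x_n)+(1-\tau_n)Tx_n,$$

where $\varphi$ is a contraction. For suitable weights $\tau_n$ they proved strong convergence to the point of $S$ that solves a variational inequality determined by $\varphi$. This modification therefore makes its own choice of solution. The point $x_\infty$ chosen by (1.4), on the other hand, is defined only through the iteration, which may be very slow.

Two questions arise. Can a modified algorithm find $x_\infty$, or a given iterate $x_N$, faster than (1.4) itself, and by how much? Does it retain strong convergence when (1.4) has it?

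The natural candidate is the inertial algorithm of Nesterov [7] and Beck and Teboulle [8], known as FISTA. Given an integer $m\ge1$ and a real number $\alpha>3$, put $u_{-1}=u_0=x_m$ and

$$y_k=u_k+\frac{k}{k+\alpha}(u_k-u_{k-1}),\qquad u_{k+1}=Ty_k,\qquad k\ge0. \tag{1.5}$$

For $m=1$ this is the version of Chambolle and Dossal [9], who proved weak convergence to a solution. Their theorem does not relate that solution to $x_\infty$.

If $f$ is quadratic and $g=0$, the first question concerns polynomials, and Chebyshev approximation gives $x_N$ to accuracy $\varepsilon R$ in $O(\sqrt{N\log(1/\varepsilon)})$ steps [10]. For nonlinear problems, the closest results that we know are limit theorems involving differential equations. Adly and Attouch [11] showed that, after a change of time, the equation of Su, Boyd, and Candès [12] for a smooth objective approaches steepest descent as $\alpha\to\infty$. Kovachki and Stuart [13] showed that methods with fixed momentum approximate a rescaled gradient flow on bounded time intervals as the step size tends to zero.

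The second question has been studied case by case. Attouch *et al.* [14] obtained strong convergence of the inertial equation for even objectives and for solution sets with nonempty interior. Bartz *et al.* [15] treated FISTA for affinely constrained quadratic problems. In general FISTA may fail to converge strongly [16].

In this paper we answer both questions.

- Algorithm (1.5) follows the trajectory of (1.4), on a quadratically faster clock, to within $(3/m+4/(\alpha-3))R$ for all time (Theorem 3.3). The estimate allows the full step size $1/L$ and a nonsmooth $g$, and it depends on the problem only through $R$.
- Strong convergence from every starting point passes from (1.4) to (1.5), and back if $\alpha>7$ (Theorem 3.4).
- Accuracy $\varepsilon R$ costs $O(\sqrt{N/\varepsilon})$ evaluations of $T$ for $x_N$. It costs $O(\sqrt{\kappa/\varepsilon})$ evaluations for $x_\infty$ under quadratic growth with known condition number $\kappa$ (Theorem 3.5).
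- For small $\varepsilon$, for $N,\kappa\ge100/\varepsilon$, and in large dimension, no first-order method has a better worst-case order on the class (1.3) (Theorem 3.6).

We then apply the upper bounds to (1.1) and (1.2).

## 2 Preliminaries

In Sections 2 and 3 we replace $f,g$ by $\lambda f,\lambda g$ and subtract a constant. This does not change $T$, so we may assume that

$$\lambda=1,\qquad \nabla f\text{ is nonexpansive},\qquad \min F=0.$$

We write $x^*$ for the point of $S$ nearest to $x_0$, and $\rightharpoonup$ for weak convergence.

**Proposition 2.1** [17]

(i) *Let $\Phi$ be proper, lower semicontinuous, and convex. Then $\operatorname{prox}_\Phi$ is nonexpansive, and $z=\operatorname{prox}_\Phi x$ if and only if $x-z\in\partial\Phi(z)$. The Moreau envelope $x\mapsto\min_z\{\Phi(z)+\frac12\|x-z\|^2\}$ is convex, has the same minimizers as $\Phi$, and has the nonexpansive gradient $I-\operatorname{prox}_\Phi$.*

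(ii) *The function $\psi=\frac12\|\cdot\|^2-f$ is convex, its gradient is nonexpansive, and*
$$\psi(u)-\psi(y)-\langle\nabla\psi(y),u-y\rangle\ge\tfrac12\|\nabla\psi(u)-\nabla\psi(y)\|^2,\qquad u,y\in H.$$

(iii) *$T$ is nonexpansive, $\operatorname{Fix}(T)=S$, and for every $x$ the sequence $\{T^nx\}$ converges weakly to a point $\Pi x\in S$.*

The mapping $\Pi$ is nonexpansive, fixes the points of $S$, and satisfies $\Pi T=\Pi$. In particular,

$$\|x-\Pi x\|\le2d(x,S). \tag{2.1}$$

The next two lemmas are sharp forms of the usual estimates for (1.4); compare [18]. The term $\|q(y)\|^2$ in (2.3), which is often discarded, is essential here.

**Lemma 2.2** *Let $y\in H$, $u=Ty$, and $q(y)=\nabla\psi(y)-\nabla\psi(u)$. Then $q(y)\in\partial F(u)$,*

$$\|Tu-u\|\le\|q(y)\|\le\|y-u\|, \tag{2.2}$$

*and, for every $z\in H$,*

$$2F(u)+\|u-z\|^2+\|q(y)\|^2\le2F(z)+\|y-z\|^2. \tag{2.3}$$

*Proof* The vector $\xi=y-\nabla f(y)-u$ belongs to $\partial g(u)$, so $q(y)=\xi+\nabla f(u)\in\partial F(u)$. Since $u=\operatorname{prox}_g(u+\xi)$ and $Tu=\operatorname{prox}_g(u-\nabla f(u))$, the first inequality in (2.2) holds. The second holds because $\nabla\psi$ is nonexpansive.

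By Proposition 2.1(ii),
$$f(u)\le f(y)+\langle\nabla f(y),u-y\rangle+\tfrac12\|y-u\|^2-\tfrac12\|q(y)\|^2.$$
Combining this with $f(y)\le f(z)+\langle\nabla f(y),y-z\rangle$ and $g(u)\le g(z)+\langle\xi,u-z\rangle$, we get

$$F(u)-F(z)+\langle u-y,u-z\rangle\le\tfrac12\|y-u\|^2-\tfrac12\|q(y)\|^2, \tag{2.4}$$

which is equivalent to (2.3). □

**Lemma 2.3** *For $n\ge1$ the iterates (1.4) satisfy*
$$2nF(x_n)+n^2\|q(x_{n-1})\|^2\le R^2.$$
*In particular, $\|x_{n+1}-x_n\|\le R/n$.*

*Proof* Put $W_j=\|q(x_{j-1})\|^2$ for $j\ge1$. By (2.2), $W_{j+1}\le\|x_{j+1}-x_j\|^2\le W_j$. Taking $y=z=x_j$ in (2.3) gives $F(x_j)-F(x_{j+1})\ge W_{j+1}$. Hence $F(x_j)\ge F(x_n)+(n-j)W_n$ for $1\le j\le n$. Taking $z=x^*$ in (2.3) and summing, we obtain
$$R^2\ge\sum_{j=1}^n\bigl(2F(x_j)+W_j\bigr)\ge2nF(x_n)+n^2W_n.\qquad\square$$

We shall measure how far a path is from solving $-U'\in\partial F(U)$. This idea comes from the error analysis of the implicit Euler scheme by Nochetto, Savaré, and Verdi [19].

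**Definition 2.4** For $u\in\operatorname{dom}F$ and $v\in H$, let
$$E(u,v)=2\sup_{z\in H}\bigl\{F(u)-F(z)+\langle v,u-z\rangle\bigr\}\in[0,\infty].$$
A *polygon* is a continuous map $U:[a,\infty)\to\operatorname{dom}F$ that is affine between consecutive terms of a sequence increasing from $a$ to $\infty$. Its *defect* is
$$D_a(U)=\int_a^\infty E\bigl(U(t),U'(t)\bigr)\,dt.$$

The function $E$ is convex in each variable separately, and

$$E(u',v)=E(u,v)+2\bigl(F(u')-F(u)\bigr)+2\langle v,u'-u\rangle. \tag{2.5}$$

By Lemma 2.2 and (2.4),

$$E\bigl(Ty,-q(y)\bigr)=0,\qquad E(Ty,Ty-y)\le\|Ty-y\|^2-\|q(y)\|^2. \tag{2.6}$$

**Lemma 2.5** *If $U$ and $X$ are polygons with $U(a)=X(a)$, then*
$$\|U(t)-X(t)\|^2\le D_a(U)+D_a(X),\qquad t\ge a.$$

*Proof* Away from the nodes we have $2\langle U',U-X\rangle\le E(U,U')+2F(X)-2F(U)$, and the same inequality with $U$ and $X$ interchanged. Add the two and integrate. □

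## 3 Tracking and strong convergence of proximal algorithms

We first treat (1.4) and (1.5) together. Let $0\le\delta\le1/4$ and $h_k=1+\delta k$. Given $y_{-1}\in H$, put $u_0=y_0=Ty_{-1}$ and

$$u_{k+1}=Ty_k,\qquad y_{k+1}=u_{k+1}+\frac{h_{k+1}-1}{h_k}(u_{k+1}-u_k),\qquad k\ge0. \tag{3.1}$$

For $\delta=0$ this is the plain algorithm. For $\delta=1/(\alpha+1)$ and $y_{-1}=x_{m-1}$ it is (1.5).

Fix $t_0$, put $t_{k+1}=t_k+h_k$, and let $U$ be the polygon with nodes $U(t_k)=u_k$. Set
$$\Lambda=\sum_{k=0}^\infty h_k\|u_{k+1}-u_k\|^2.$$
The following estimate is the main step of the paper.

**Proposition 3.1** *If $\Lambda<\infty$, then*
$$D_{t_0}(U)\le\frac{\|q(y_{-1})\|^2+6\delta\Lambda}{1-2\delta}.$$

*Proof* Put $q_k=q(y_{k-1})\in\partial F(u_k)$, $v_0=-q_0$, and $v_{k+1}=(u_{k+1}-u_k)/h_k$. Then $y_k=u_k+(h_k-1)v_k$ for all $k\ge0$, and $U'=v_{k+1}$ on $(t_k,t_{k+1})$. Write
$$V_k=\|v_k\|^2,\qquad W_k=\|q_k\|^2,\qquad a_k=E(u_k,v_k).$$
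Thus $a_0=0$ and $\Lambda=\sum_kh_k^3V_{k+1}$.

*Step 1: an inequality for one iteration.* Write $h=h_k$. Since
$$v_{k+1}=\Bigl(1-\frac1h\Bigr)v_k+\frac1h(u_{k+1}-y_k),$$
the convexity of $E(u_{k+1},\cdot)$, together with (2.5) and (2.6), gives

$$\begin{aligned}a_{k+1}\le{}&\Bigl(1-\frac1h\Bigr)\Bigl[a_k+2\bigl(F(u_{k+1})-F(u_k)\bigr)+2h\langle v_k,v_{k+1}\rangle\Bigr]\\&+\frac1h\Bigl[\|hv_{k+1}-(h-1)v_k\|^2-W_{k+1}\Bigr].\end{aligned}$$

When the square is expanded, the terms in $\langle v_k,v_{k+1}\rangle$ cancel. By (2.3) with $y=y_k$ and $z=u_k$,
$$2\bigl(F(u_{k+1})-F(u_k)\bigr)\le(h-1)^2V_k-h^2V_{k+1}-W_{k+1}.$$
It follows that

$$a_{k+1}+W_{k+1}\le\Bigl(1-\frac1h\Bigr)a_k+(h-1)^2V_k-h(h-2)V_{k+1}. \tag{3.2}$$

In particular, every $a_k$ is finite. Next, by (2.2),
$$h\|v_{k+1}\|\le\|Ty_k-Tu_k\|+\|Tu_k-u_k\|\le(h-1)\|v_k\|+\|q_k\|.$$
By the convexity of the square,

$$\nu_k:=W_k+(h-1)V_k-hV_{k+1}\ge0. \tag{3.3}$$

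Put $P_k=a_k+W_k$ and $r_k=a_k/h_k+\nu_k$. Both are nonnegative. Adding the definition of $\nu_k$ to (3.2), we obtain

$$r_k\le P_k-P_{k+1}+h_k(h_k-1)(V_k-V_{k+1}). \tag{3.4}$$

*Step 2: summation.* Let $\Sigma_K=\sum_{k=0}^Kh_k^2r_k$ and $\omega_k=h_k^3(h_k-1)$, so that $\omega_0=0$. Multiplying (3.4) by $h_k^2$ and summing by parts, we get

$$\Sigma_K\le W_0+\sum_{k=1}^K(h_k^2-h_{k-1}^2)P_k+\sum_{k=1}^K(\omega_k-\omega_{k-1})V_k.$$

We have $h_k^2-h_{k-1}^2\le2\delta h_k$, and (3.3) gives $P_k\le h_kr_k+h_kV_{k+1}$. So the first sum is at most $2\delta\Sigma_K+2\delta\Lambda$.

By the mean value theorem and the arithmetic-geometric mean inequality,
$$\omega_k-\omega_{k-1}\le4\delta h_k^2\Bigl(h_k-\frac34\Bigr)\le4\delta\Bigl(h_k-\frac14\Bigr)^3\le4\delta h_{k-1}^3.$$
So the second sum is at most $4\delta\Lambda$. Hence

$$(1-2\delta)\Sigma_K\le W_0+6\delta\Lambda. \tag{3.5}$$

*Step 3: the defect.* Since $q_k\in\partial F(u_k)$,
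$$2\bigl(F(u_k)-F(u_{k+1})\bigr)\le-2h_k\langle q_k,v_{k+1}\rangle\le h_k(W_k+V_{k+1}).$$
Therefore (2.5) gives $E(u_k,v_{k+1})\le a_{k+1}+h_k(W_k-V_{k+1})$. By (3.3),
$$W_k-V_{k+1}=\nu_k+(h_k-1)(V_{k+1}-V_k).$$
Put $\pi_k=h_k^2(h_k-1)$. The convexity of $E(\cdot,v_{k+1})$ now yields

$$\begin{aligned}\int_{t_k}^{t_{k+1}}E(U,U')\,dt&\le\frac{h_k}2\bigl(E(u_k,v_{k+1})+a_{k+1}\bigr)\\&\le h_ka_{k+1}+\frac{h_k^2}2\nu_k+\frac{\pi_k}2(V_{k+1}-V_k).\end{aligned}$$

The sequences $\{h_k\}$ and $\{\pi_k\}$ are nonnegative and nondecreasing. Summing over $k<K$, we find
$$\int_{t_0}^{t_K}E(U,U')\,dt\le\Sigma_K+\tfrac12\pi_{K-1}V_K.$$
Finally, $\pi_{K-1}V_K\le h_{K-1}^3V_K\to0$, because $\Lambda<\infty$. The assertion follows from (3.5). □

For $\delta=0$ we have $\Lambda<\infty$ by Lemma 2.3. Thus the polygon of the plain algorithm started at $Ty$ has defect at most $\|q(y)\|^2$.

For (1.5), the finiteness of $\Lambda$ is known [9, 20]. We repeat the argument because we need the dependence on $\alpha$ and $m$.

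**Proposition 3.2** *For algorithm (1.5),*
$$\frac{\Lambda}{\alpha-1}\le\Bigl(\frac1{m(\alpha-3)}+\frac2{(\alpha-3)^2}\Bigr)R^2.$$

*Proof* Put $F_k=F(u_k)$, $\theta_k=(k+\alpha)/(\alpha-1)$, and $z_k=u_{k-1}+\theta_{k-1}(u_k-u_{k-1})$. Apply (2.3) with $y=y_k$ and $z=(1-1/\theta_k)u_k+x^*/\theta_k$. Since $\theta_k(y_k-z)=z_k-x^*$ and $\theta_k(u_{k+1}-z)=z_{k+1}-x^*$, we obtain
$$2\theta_k^2F_{k+1}+\|z_{k+1}-x^*\|^2\le2\theta_k(\theta_k-1)F_k+\|z_k-x^*\|^2.$$
Here $\theta_{-1}=1$, $z_0=u_0$, and
$$\theta_{k-1}^2-\theta_k(\theta_k-1)=\frac{(\alpha-3)(k+\alpha)+1}{(\alpha-1)^2}.$$
Also, $2F_0+\|u_0-x^*\|^2\le R^2$ by (2.3). Summation therefore gives

$$\sum_{k=0}^\infty(k+\alpha)F_k\le\frac{(\alpha-1)^2}{2(\alpha-3)}R^2. \tag{3.6}$$

Put $\Delta_k=\|u_k-u_{k-1}\|^2$. By (2.3) with $y=y_k$ and $z=u_k$,
$$(k+\alpha)^2(2F_{k+1}+\Delta_{k+1})\le2(k+\alpha)^2F_k+k^2\Delta_k.$$
Summing again, we get
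$$\sum_{k=1}^\infty\bigl((k+\alpha-1)^2-k^2\bigr)\Delta_k\le2\alpha^2F_0+4\sum_{k=1}^\infty(k+\alpha)F_k.$$
The coefficient of $\Delta_k$ is at least $(\alpha-1)(k+\alpha)=(\alpha^2-1)h_{k-1}$. By Lemma 2.3 and (3.6),
$$(\alpha^2-1)\Lambda\le\Bigl(\frac{\alpha^2}m+\frac{2(\alpha-1)^2}{\alpha-3}\Bigr)R^2.$$
Divide by $(\alpha-1)^2(\alpha+1)$ and use $\alpha^2(\alpha-3)\le(\alpha-1)^3$. □

From now on, $\{u_k\}$ is generated by (1.5), and $U$ is its polygon with the nodes

$$t_k=m+k+\frac{k(k-1)}{2(\alpha+1)}. \tag{3.7}$$

We put $n_k=\lfloor t_k\rfloor$. By [9], $\{u_k\}$ converges weakly to a point $u_\infty\in S$.

**Theorem 3.3** *Assume that (1.3) is solvable and $0<\lambda\le1/L$. Let $\alpha>3$ and $m\ge1$. Then*

$$\|U(n)-x_n\|\le\Bigl(\frac2m+\frac4{\alpha-3}\Bigr)R\qquad\text{for every integer }n\ge m, \tag{3.8}$$

*and the same bound holds for $\|u_\infty-x_\infty\|$. Moreover,*

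$$\|u_k-x_{n_k}\|\le\Bigl(\frac3m+\frac4{\alpha-3}\Bigr)R\qquad\text{for every }k\ge0. \tag{3.9}$$

*Proof* Let $X$ be the polygon with $X(n)=x_n$ for $n\ge m$. Proposition 3.1 and Lemma 2.3 give
$$D_m(X)\le\frac{R^2}{m^2},\qquad D_m(U)\le\frac{2R^2}{m^2}+\frac{6\Lambda}{\alpha-1}.$$
By Lemma 2.5 and Proposition 3.2, for every real $t\ge m$,
$$\|U(t)-X(t)\|^2\le\Bigl(\frac3{m^2}+\frac6{m(\alpha-3)}+\frac{12}{(\alpha-3)^2}\Bigr)R^2\le\Bigl(\frac2m+\frac4{\alpha-3}\Bigr)^2R^2.$$
This proves (3.8). The bound passes to the limits because $U(t)-X(t)\rightharpoonup u_\infty-x_\infty$. Finally, $\|X(t_k)-x_{n_k}\|\le R/m$ by Lemma 2.3, which gives (3.9). □

The defect of $U$ is finite, so its tails tend to zero. This makes $U$ an almost-orbit of the plain algorithm, a notion that Miyadera and Kobayasi [21] used to transfer convergence properties of semigroups.

**Theorem 3.4** *Assume that (1.3) is solvable and $0<\lambda\le1/L$. Fix $\alpha>3$ and $m\ge1$, and consider the statements:*

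(a) *the sequence (1.4) converges strongly for every $x_0\in H$;*

(b) *the sequence (1.5) converges strongly for every $x_0\in H$.*

*Then* (a) *implies* (b). *If $\alpha>7$, the two statements are equivalent.*

*Proof* Assume (a). For $j\ge1$, let $X_j$ be the polygon with $X_j(t_j+n)=T^nu_j$, $n\ge0$. By Lemma 2.5 and Proposition 3.1,
$$\sup_{t\ge t_j}\|U(t)-X_j(t)\|^2\le D_{t_j}(U)+\|q(y_{j-1})\|^2=:\zeta_j^2.$$
The first term tends to zero because $D_m(U)<\infty$. So does the second, since $\Lambda<\infty$ and
$$\|q(y_{j-1})\|\le\|y_{j-1}-u_j\|\le\|u_j-u_{j-1}\|+\|u_{j-1}-u_{j-2}\|.$$
Each $X_j(t)$ converges strongly as $t\to\infty$. Hence $\limsup_{k,l\to\infty}\|u_k-u_l\|\le2\zeta_j$ for every $j$, and $\{u_k\}$ is a Cauchy sequence.

Now assume (b) and $\alpha>7$. Statement (b) then holds for every larger $m$ as well, since the additional plain steps only change the starting point. So we may assume that $\vartheta:=3/m+4/(\alpha-3)<1$.

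Fix $x_0$. The numbers $\|x_n-x_\infty\|$ decrease to a limit $\rho$. Let $\bar u$ be the strong limit of (1.5) with $x_j$ in place of $x_0$. Since $x_n\rightharpoonup x_\infty$, (3.9) gives
$$\rho^2+\|x_\infty-\bar u\|^2=\lim_{k\to\infty}\|x_{j+n_k}-\bar u\|^2\le\vartheta^2\|x_j-x_\infty\|^2.$$
Letting $j\to\infty$, we get $\rho\le\vartheta\rho$. Hence $\rho=0$. □

For example, let $g$ be the indicator of the nonnegative cone of $L^2[0,1]$, let $f$ be half the squared distance to a closed hyperplane meeting this cone, and let $\lambda=1$. Then (1.4) is the method of alternating projections, which converges strongly from every point in this case [22]. By Theorem 3.4, so does its inertial version (1.5).

We now count evaluations of $T$. We say that *quadratic growth* holds with condition number $\kappa\ge1$ if, before the normalization of Section 2,

$$d(x,S)^2\le2\kappa\lambda\bigl(F(x)-\min F\bigr)\qquad\text{whenever }d(x,S)\le R. \tag{3.10}$$

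**Theorem 3.5** *Assume that (1.3) is solvable, $0<\lambda\le1/L$, and $0<\varepsilon\le1$.*

(i) *For every $N\ge1$, a point within $\varepsilon R$ of $x_N$ can be computed with at most $\min\{N,6\sqrt{N/\varepsilon}\}$ evaluations of $T$.*

(ii) *If (3.10) holds and $\kappa$ is given, a point within $\varepsilon R$ of $x_\infty$ can be computed with at most $700\sqrt{\kappa/\varepsilon}$ evaluations of $T$.*

*Neither method needs to know $R$.*

*Proof* (i) Take $m=\lceil4/\varepsilon\rceil$ and $\alpha=3+8/\varepsilon$. If $N\le m$, compute $x_N$ exactly; in this case $N\le\sqrt{5N/\varepsilon}$.

Otherwise, run (1.5) up to the first $k$ with $t_k\ge N$ and return $U(N)$. By (3.8) the error is at most $\varepsilon R$. Since $m\le\alpha$, formula (3.7) gives
$$t_j\ge\max\Bigl\{m+j,\frac{(m+j)^2}{2(\alpha+1)}\Bigr\},\qquad j\ge0.$$
As $t_{k-1}<N$, the number $m+k$ of evaluations is at most $N$. It is also at most $1+\sqrt{24N/\varepsilon}\le6\sqrt{N/\varepsilon}$.

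(ii) Put $N=\lceil64\kappa\rceil$, $J=\lceil\log_2(2/\varepsilon)\rceil$, and $\varepsilon_j=2^{j-J-2}\le1/8$ for $0\le j<J$. Starting from $w_0=x_0$, use (i) to compute $w_{j+1}$ such that
$$\|w_{j+1}-T^Nw_j\|\le\varepsilon_jd(w_j,S).$$
If $d(w_j,S)\le R$, then also $d(T^Nw_j,S)\le R$, and Lemma 2.3 and (3.10) give $d(T^Nw_j,S)\le d(w_j,S)/8$. By induction, $d(w_j,S)\le4^{-j}R$.

Since $\Pi$ is nonexpansive and $\Pi T^N=\Pi$, (2.1) yields
$$\|w_J-x_\infty\|\le2\cdot4^{-J}R+\sum_{j<J}\varepsilon_j4^{-j}R\le\tfrac32\,2^{-J}R\le\varepsilon R.$$
We have $N\le65\kappa$ and $2^J\le4/\varepsilon$. So the number of evaluations is at most
$$\sum_{j<J}6\sqrt{N/\varepsilon_j}\le\frac{12\sqrt{260}}{1-2^{-1/2}}\sqrt{\kappa/\varepsilon}\le700\sqrt{\kappa/\varepsilon}.\qquad\square$$

We finally show that these orders cannot be improved, even when $g=0$. A *first-order method* chooses query points adaptively, possibly at random, receives $f(x)$ and $\nabla f(x)$ at each of them, and returns a point. Its other computations are unrestricted. When $g=0$, an evaluation of $T$ costs one query.

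**Theorem 3.6** *Let $0<\varepsilon\le10^{-3}$, and let $N\ge1/\varepsilon$ be an integer. Let $d$ be sufficiently large in terms of $N$ and $\varepsilon$, and put $H=\mathbb R\times\mathbb R^d$, $x_0=(1,0)$, $g=0$, and $\lambda=L=1$. For every first-order method making at most $10^{-3}\sqrt{N/\varepsilon}$ queries, there is a convex function $f$ with nonexpansive gradient such that:*

(i) *$R=1$, and the inequality in (3.10) holds on all of $H$ with $\kappa=50N$;*

(ii) *with probability at least $3/4$, the output is at distance greater than $\varepsilon$ from both $x_N$ and $x_\infty$.*

We use two standard tools: a smoothed maximum of shifted linear forms [23] and a random orthonormal frame [24]. The new feature is that many such maxima are placed along the trajectory. Each deflects it permanently, while one query gives information about only one of them.

*Proof* *Step 1: the function.* Put
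$$p=\lceil4\sqrt{\varepsilon N}\rceil,\qquad\eta=\frac{4p^2}N,\qquad K=\Bigl\lfloor\frac1{8\eta}\Bigr\rfloor,\qquad G=\frac{\eta}{4\sqrt{pN}}.$$
Then $p\le5\sqrt{\varepsilon N}$ and $64\varepsilon\le\eta\le100\varepsilon\le1/10$. Hence

$$K\ge\frac1{16\eta},\qquad\frac{Kp}2\ge\frac N{128p}\ge\frac1{640}\sqrt{N/\varepsilon}. \tag{3.11}$$

For $1\le i\le K$, let $s_i=1-(2i-1)\eta$. The intervals $I_i=(s_i-\eta,s_i+\eta)$ are disjoint and lie in $(3/4,1)$. Let $e_{ij}$, $1\le i\le K$, $1\le j\le p$, be orthonormal vectors in $\mathbb R^d$. Define

$$\begin{aligned}\Phi_0(s,w)&=\frac{s^2+(\|w\|-1)_+^2}{2N},\\\Phi_{ij}(s,w)&=\frac{s^2+\eta^2-(s-s_i)^2}{2N}-2G^2j+G\langle e_{ij},w\rangle.\end{aligned}$$

The function $\Phi_0$ is convex and differentiable, and each $\Phi_{ij}$ is affine. Let $\Phi$ be the maximum of all these pieces. A piece is *active* at a point if it attains the maximum there. The subdifferential of $\Phi$ is the convex hull of the gradients of the active pieces.

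Let $f$ be the Moreau envelope of $\Phi$. By Proposition 2.1(i), $T=\operatorname{prox}_\Phi$.

*Step 2: quadratic growth.* Put $c_{ij}=s_i^2-\eta^2+4NG^2j\ge1/2$. We have $\min\Phi=\Phi(0)=0$ and
$$S=\bigl\{(0,w):\|w\|\le1,\ 2NG\langle e_{ij},w\rangle\le c_{ij}\text{ for all }i,j\bigr\}.$$
In particular, $R=1$.

Let $z=(s,w)$ and $r=\sqrt{2N\Phi(z)}$. Then
$$|s|\le r,\qquad\|w\|\le1+r,\qquad2NG\langle e_{ij},w\rangle\le c_{ij}+r^2+2r.$$
If $r\le1$, it follows that $(0,w/(1+6r))\in S$, so $d(z,S)\le7r$. If $r>1$, then $d(z,S)\le\|z\|\le3r$. Taking $z=Tx$ and using the Cauchy-Schwarz inequality, we get
$$d(x,S)\le\|x-z\|+7\sqrt{2N\Phi(z)}\le\sqrt{1+49N}\,\sqrt{2f(x)}.$$
This proves (i) for every choice of the vectors $e_{ij}$.

*Step 3: the trajectory.* Write $x_n=(\sigma_n,w_n)$. We claim that

$$\langle e_{ij},w_n\rangle\le-2pG\qquad\text{for all }i,j\text{ and all }n\ge N. \tag{3.12}$$

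Since $0\in S$, we have $\|x_n\|\le1$, and so $\nabla\Phi_0(x_n)=(\sigma_n/N,0)$. The vector $x_{n-1}-x_n$ is a convex combination of the gradients of the pieces active at $x_n$. Let $M_{ij}(n)$ be the total weight given to $\Phi_{ij}$ in steps $1,\dots,n$. It is nondecreasing in $n$, and $w_n=-G\sum_{i,j}M_{ij}(n)e_{ij}$. Therefore

$$\Phi_{ij}(x_n)-\Phi_0(x_n)=\frac{\eta^2-(\sigma_n-s_i)^2}{2N}-G^2\bigl(2j+M_{ij}(n)\bigr). \tag{3.13}$$

Thus $\Phi_{ij}$ can be active at $x_n$ only if $\sigma_n\in I_i$.

We always have $\sigma_{n-1}-\sigma_n\le1/N$, and $\sigma_{n-1}-\sigma_n\ge3/(4N)$ whenever $\sigma_n\ge3/4$. So $\sigma_n<3/4$ for some $n\le N$. Fix $i$. The interval $[s_i-\eta/2,s_i+\eta/2]$ has length $4p^2/N$, and hence contains $\sigma_n$ for at least $4p^2$ indices $n\in\{1,\dots,N\}$. There are two cases.

Case 1: $\Phi_0$ is active at one of these indices. Then (3.13) gives
$$2j+M_{ij}(N)\ge\frac{3\eta^2}{8NG^2}=6p\qquad\text{for all }j.$$

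Case 2: $\Phi_0$ is active at none of them. Then the whole weight of these steps goes to $\Phi_{i1},\dots,\Phi_{ip}$, so $M_{il}(N)\ge4p$ for some $l$. At the last step $n\le N$ at which $M_{il}$ increases, $\Phi_{il}$ is active. By (3.13),
$$2j+M_{ij}(n)\ge2l+M_{il}(n)\ge4p\qquad\text{for all }j.$$

In both cases $M_{ij}(N)\ge2p$ for all $j\le p$. This proves (3.12), and the same inequality follows for $x_\infty$.

*Step 4: a query reveals at most one vector.* We run the method against a substitute oracle. This oracle keeps a set $\mathcal J$ of *revealed* pairs, initially empty. Let $\Phi_{\mathcal J}$ be the maximum of $\Phi_0$ and the revealed pieces.

Given a query $x=(s,w)$, the oracle computes $\tilde z=\operatorname{prox}_{\Phi_{\mathcal J}}x$. If the first coordinate of $\tilde z$ lies in some $I_i$ for which unrevealed pairs $(i,j)$ remain, it reveals the one with the least $j$. Let $\mathcal J'$ be the resulting set. The oracle answers with the value and gradient at $x$ of the Moreau envelope of $\Phi_{\mathcal J'}$.

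Choose $\rho\ge1$, depending only on $N$ and $\varepsilon$, such that all $\Phi_{ij}$ are smaller than $\Phi_0$ wherever $\|w\|\ge\rho$. Put $B=2\rho+G$. Call the query *good* if either $\|w\|>B$ or

$$|\langle e_{ij},w\rangle|\le G/4\qquad\text{for all }(i,j)\notin\mathcal J. \tag{3.14}$$

We claim that a good query receives the true answer $(f(x),\nabla f(x))$.

Let $z=(s',w')=\operatorname{prox}_{\Phi_{\mathcal J'}}x$. Since $\Phi\ge\Phi_{\mathcal J'}$, it suffices to prove that $\Phi(z)=\Phi_{\mathcal J'}(z)$. The optimality condition for $z$ gives
$$(1+\theta)w'=w-G\sum_{(i,j)\in\mathcal J'}\mu_{ij}e_{ij},$$
where $0\le\theta\le1$, $\mu_{ij}\ge0$, and $\sum\mu_{ij}\le1$. If $\|w\|>B$, then $\|w'\|\ge\rho$, and the claim holds.

Otherwise, (3.14) gives

$$-\frac{5G}4\le\langle e_{ij},w'\rangle\le\frac G4\qquad\text{for all }(i,j)\notin\mathcal J. \tag{3.15}$$

For these pairs it follows that

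$$\Phi_{ij}(z)<\Phi_0(z)\qquad\text{unless }s'\in I_i. \tag{3.16}$$

It remains to consider a pair $(i,j)\notin\mathcal J'$ with $s'\in I_i$. In this situation a pair $(i,l)$ with $l<j$ has just been revealed. If $z=\tilde z$, this is the rule of the oracle. If $z\ne\tilde z$, then a newly revealed piece is active for $\Phi_{\mathcal J'}$ at $z$, and its first index is $i$ by (3.16). Now (3.15) gives
$$\Phi_{ij}(z)-\Phi_{il}(z)\le-2G^2+\frac{G^2}4+\frac{5G^2}4<0.$$
This proves the claim.

*Step 5: a random frame.* Choose the frame $(e_{ij})$ uniformly at random, and run the method against the substitute oracle. The answers, and the choice of the next pair to reveal, depend on the frame only through the revealed vectors. Hence, conditionally on the past, the unrevealed vectors form a uniform orthonormal frame in the orthogonal complement of the revealed ones. For an unrevealed pair and a vector $w$ determined by the past, the conditional expectation of $\langle e_{ij},w\rangle^2$ is therefore at most $\|w\|^2/(d-Kp)$.

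Call the output good under the same condition as a query. By (3.11), the queries and the output together are at most $Kp$ points. By Markov's inequality, the probability that one of them is not good is at most
$$\frac{16B^2(Kp)^2}{G^2(d-Kp)},$$
which is at most $1/4$ for large $d$. By averaging, there is a fixed frame for which all these points are good with probability at least $3/4$. On this event, by Step 4, the run coincides with the run on $f$.

Let $(\hat s,\hat w)$ be the output on this event. If $\|\hat w\|>B$, its distance from $x_N$ and from $x_\infty$ exceeds $1$. Otherwise, $|\langle e_{ij},\hat w\rangle|\le G/4$ for all unrevealed pairs, and there are at least $Kp/2$ of these. By (3.12) and (3.11), its squared distance from each of the two points is at least
$$\frac{Kp}2(pG)^2=\frac{K\eta^3}{128}\ge\frac{\eta^2}{2048}\ge2\varepsilon^2.\qquad\square$$

Given $\varepsilon\le10^{-3}$ and $\kappa\ge100/\varepsilon$, take $N=\lfloor\kappa/50\rfloor$. Theorem 3.6 shows that approximating $x_\infty$ under (3.10) requires more than $10^{-4}\sqrt{\kappa/\varepsilon}$ queries in the worst case. On the same functions, a restarted accelerated method comes within $\varepsilon R$ of *some* solution with $O(\sqrt\kappa\log(1/\varepsilon))$ queries [25]. Thus finding the solution selected by the proximal algorithm is strictly harder than solving the problem.

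## 4 An application to the lasso and $Q$-lasso

Let $H$ be $\mathbb R^d$ or $\ell^2$. Let $A$ be a nonzero bounded linear operator from $H$ into a real Hilbert space, and let $Q$ be a nonempty closed convex subset of that space. Take
$$f(x)=\tfrac12\|(I-P_Q)Ax\|^2,\qquad g(x)=\gamma\|x\|_1,\qquad\gamma>0.$$
Then (1.3) is the $Q$-lasso (1.2), and the choice $Q=\{b\}$ gives the lasso (1.1). The objective is coercive, so $S$ is nonempty and bounded. The gradient $\nabla f=A^*(I-P_Q)A$ is Lipschitz with constant $L=\|A\|^2$.

Let $\mathcal S_\tau$ denote soft thresholding, $(\mathcal S_\tau x)_i=\operatorname{sgn}(x_i)(|x_i|-\tau)_+$. Algorithm (1.4) becomes

$$x_{n+1}=\mathcal S_{\lambda\gamma}\bigl(x_n-\lambda A^*(I-P_Q)Ax_n\bigr), \tag{4.1}$$

and algorithm (1.5), with $u_{-1}=u_0=x_m$, becomes

$$y_k=u_k+\frac k{k+\alpha}(u_k-u_{k-1}),\qquad u_{k+1}=\mathcal S_{\lambda\gamma}\bigl(y_k-\lambda A^*(I-P_Q)Ay_k\bigr). \tag{4.2}$$

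**Theorem 4.1** *Assume that*

(C1) $0<\lambda\le1/\|A\|^2$;

(C2) $0<\varepsilon\le1$, $m\ge6/\varepsilon$, *and* $\alpha\ge3+8/\varepsilon$.

*Then (4.1) and (4.2) converge strongly to solutions $x_\infty$ and $u_\infty$ of the $Q$-lasso. With $n_k=\lfloor t_k\rfloor$ as in (3.7),*
$$\sup_{k\ge0}\|u_k-x_{n_k}\|\le\varepsilon R,\qquad\|u_\infty-x_\infty\|\le\varepsilon R.$$

*Proof* Strong convergence of (4.1) is known [3, 26], and we recall a short argument. By Lemma 2.3, $F(x_n)\to F(x_\infty)$. Both $f$ and $g$ are weakly lower semicontinuous, so $\|x_n\|_1\to\|x_\infty\|_1$. Together with coordinatewise convergence, this gives $\|x_n-x_\infty\|_1\to0$. The remaining assertions follow from Theorems 3.3 and 3.4. □

The two estimates require no uniqueness of the solution and no condition on the singular values of $A$.

**Theorem 4.2** *Assume that* (C1) *holds, that $A$ is a matrix, and that $Q$ is a polyhedron, as it is for the lasso. Then (3.10) holds for some $\kappa\ge1$. Given such a $\kappa$ and $0<\varepsilon\le1$, the limit of (4.1) can be computed to accuracy $\varepsilon R$ with at most $700\sqrt{\kappa/\varepsilon}$ thresholding steps.*

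*Proof* The objective is convex and piecewise quadratic. By Li's error bound for such functions [27], there is $c>0$ such that
$$d(x,S)\le c\Bigl(F(x)-\min F+\sqrt{F(x)-\min F}\Bigr),\qquad x\in\mathbb R^d.$$
Since $F$ is bounded on the compact set $\{x:d(x,S)\le R\}$, (3.10) follows. Now apply Theorem 3.5(ii). □

## 5 Conclusion

1. For $0<\lambda\le1/L$ and $\alpha>3$, the inertial algorithm (1.5) follows the proximal algorithm on a quadratically faster clock. The error is at most $(3/m+4/(\alpha-3))R$ at every iteration and in the limit.

2. Under the same conditions, strong convergence from every starting point passes from the plain algorithm to the inertial one. For $\alpha>7$ the two properties are equivalent.

3. For $\varepsilon\le10^{-3}$, for $N,\kappa\ge100/\varepsilon$, and in large dimension, the worst-case first-order cost of approximating $x_N$ to accuracy $\varepsilon R$ has order $\sqrt{N/\varepsilon}$. Under quadratic growth, the cost for $x_\infty$ has order $\sqrt{\kappa/\varepsilon}$.

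4. The lower bound concerns the general class (1.3); we do not prove it for lasso instances. We also leave open the case $\alpha=3$, the converse in Theorem 3.4 for $3<\alpha\le7$, and the step sizes in $(1/L,2/L]$ that are allowed in [6].
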